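\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\title{A necessary and sufficient condition for the existence of a local strict Lyapunov function for the one-dimensional damped wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the one-dimensional linear wave equation with Dirichlet boundary conditions and a bounded damping coefficient $a\geq 0$, we determine exactly when there is a strict Lyapunov function on the energy space of the local form $\int F(x,y,y_x,y_t)\,dx$. If $\{a>0\}$ is a centered interval, this happens if and only if it covers more than $17.846\ldots\%$ of the string. For every $a\not\equiv 0$, one nonlocal term of rank one is enough.
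\end{abstract}

\noindent\textbf{Keywords:} Damped wave equation; local Lyapunov function; multiplier method; critical length.

\noindent\textbf{2020 Mathematics Subject Classification:} 93D30; 35L05; 93C20; 34B16.

\section{Introduction and assumptions}

Let $L>0$. This article deals with the equation
\begin{equation}\label{eq:wave}
\left\{
\begin{array}{l}
y_{tt}-y_{xx}+a(x)y_t=0,\quad t\geq 0,\quad x\in(0,L),\\
y(t,0)=y(t,L)=0,\quad t\geq 0,
\end{array}
\right.
\end{equation}
under the standing assumption
\begin{equation}\label{eq:a}
a\in L^\infty(0,L),\qquad a\geq 0\ \text{ almost everywhere}.
\end{equation}
The damping set, defined up to a null set, is
\begin{equation}
\omega:=\{x\in(0,L):\ a(x)>0\}.
\end{equation}
For a state $(f,g)=(y(t),y_t(t))$, the energy and the dissipation are
\begin{equation}
E(f,g):=\frac12\int_0^L (f_x^2+g^2)\,dx,\qquad D(f,g):=\int_0^L ag^2\,dx,
\end{equation}
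and $\dot E=-D$. Thus $E$ is a Lyapunov function, but not a strict one.

If $a$ is bounded from below by a positive constant on some interval, then \eqref{eq:wave} is exponentially stable \cite{RT}. Under this assumption, Coron \cite{Coron} recently gave an explicit strict Lyapunov function on $H^1_0(0,L)\times L^2(0,L)$. It is a linear combination of $E$, of the local functional
\begin{equation}\label{def:M}
M(f,g):=\int_0^L \bigl(p(x)fg+q(x)f_xg\bigr)\,dx,
\end{equation}
and of a nonlocal term whose evaluation requires solving an elliptic equation. He reports that he did not succeed with local terms alone, although he shows that they suffice for states having one more derivative.

We ask whether the nonlocal term is really needed in the energy space. The answer depends on $\omega$, and not otherwise on $a$. We prove that a local strict Lyapunov function exists if and only if the boundary value problem
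\begin{equation}\label{eq:BVP}
\left\{
\begin{array}{ll}
uu''=1-u'^2 & \text{almost everywhere in }\omega,\\
uu''=u'^2-1 & \text{almost everywhere in }(0,L)\setminus\omega,\\
u>0\text{ in }(0,L),\quad u(0)=u(L)=0 &
\end{array}
\right.
\end{equation}
has \emph{no} solution. The local functionals that we allow need not be quadratic (Definition~\ref{def:local}). This criterion gives the exact critical length of a damping interval, in any position. When local terms fail and $a\not\equiv0$, the square of a single linear form can replace the nonlocal term of \cite{Coron}.

Here is the plan of the article.
\begin{enumerate}
\item Section~\ref{sec:results} contains the definitions and the statements.
\item Section~\ref{sec:criterion} proves the criterion.
\item Section~\ref{sec:sizes} computes the critical sizes of $\omega$ and gives explicit multipliers for every interior interval longer than the critical length.
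\item Section~\ref{sec:rankone} constructs the nonlocal term of rank one.
\item Section~\ref{sec:conclusion} lists some questions that remain open.
\end{enumerate}

Let us situate these results with respect to earlier work.
\begin{enumerate}
\item With a localized damping, the multipliers $py$ and $qy_x$, as they are usually chosen, leave an uncontrolled integral of $y^2$. It is classically removed by a compactness--uniqueness argument \cite{Lions}, or by a third multiplier solving an elliptic problem \cite{CR,Martinez}; see also \cite{KBJC}. Our criterion tells when a better choice of $p$ and $q$ makes this step unnecessary.
\item The closest criterion that we know is that of Bastin and Coron \cite{BC}. For $2\times2$ hyperbolic systems with boundary control, they characterize the existence of a basic quadratic Lyapunov function through a Riccati equation; Hayat \cite{Hayat} treats the $C^1$ norm. These Lyapunov functions are weighted norms of the Riemann invariants, which here are $y_t\pm y_x$. They do not involve $y$ itself, and so they do not include \eqref{def:M}.
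\item In higher dimension, Miller \cite{Miller} showed that first-order multipliers do not cover all the situations allowed by the geometric control condition of \cite{BLR}. That limitation concerns rays, hence high frequencies. Ours has a different origin, since in dimension one every ray meets every interval.
\end{enumerate}

\section{Local functionals and statement of the results}
\label{sec:results}

Let
\[
\cH:=H^1_0(0,L)\times L^2(0,L),\qquad \cH_{\rm s}:=\bigl(H^2(0,L)\cap H^1_0(0,L)\bigr)\times H^1_0(0,L).
\]
It is classical that \eqref{eq:wave} generates a strongly continuous semigroup of contractions on $\cH$, and that initial data in $\cH_{\rm s}$ give strong solutions, for which $(y,y_t)\in C^0([0,+\infty);\cH_{\rm s})\cap C^1([0,+\infty);\cH)$; see, for example, \cite{Pazy}.

\begin{definition}[Local functional]\label{def:local}
A map $V:\cH\to\R$ is local if
\begin{equation}
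V(f,g)=\int_0^L F\bigl(x,f(x),f_x(x),g(x)\bigr)\,dx,
\end{equation}
where $F(x,z)$ is measurable in $x\in(0,L)$, is of class $C^1$ in $z\in\R^3$, and satisfies $F(x,0)=0$ and $|\nabla_zF(x,z)|\leq C(1+|z|)$ for some constant $C$.
\end{definition}

Every quadratic density with bounded measurable coefficients is allowed. A local functional is of class $C^1$ on $\cH$. For any $V\in C^1(\cH)$ and $(f,g)\in\cH_{\rm s}$, we write $\dot V(f,g)$ for the derivative of $V$ at $t=0$ along the solution starting from $(f,g)$. If $V$ is local, then
\begin{equation}\label{eq:dotV}
\dot V(f,g)=\int_0^L\nabla_zF(x,f,f_x,g)\cdot(g,\ g_x,\ f_{xx}-ag)\,dx.
\end{equation}

\begin{definition}[Strict Lyapunov function]
A map $V\in C^1(\cH)$ is a strict Lyapunov function if, for some $C>0$ and $\gamma>0$,
\begin{equation}
C^{-1}E\leq V\leq CE\ \text{ on }\cH,\qquad \dot V\leq-\gamma V\ \text{ on }\cH_{\rm s}.
\end{equation}
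\end{definition}

By density, $e^{\gamma t}V$ is then nonincreasing along every weak solution. Solutions of \eqref{eq:BVP} are understood in $C^0([0,L])\cap W^{2,\infty}_{\rm loc}(0,L)$. Our main result is the following one.

\begin{theorem}[Criterion]\label{th:main}
Assume \eqref{eq:a}. The following three properties are equivalent.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:BVP} has no solution.
\item[(ii)] There exist $p,q\in W^{1,\infty}(0,L)$, with $q(0)=q(L)=0$, such that $E+\varepsilon M$ is a strict Lyapunov function for every small enough $\varepsilon>0$.
\item[(iii)] There exist a local functional $V$, a number $E_*>0$, and a strictly increasing function $\alpha:[0,+\infty)\to[0,+\infty)$ such that
\begin{equation}\label{eq:weak}
\dot V(f,g)\leq-\alpha\bigl(E(f,g)\bigr)\quad\text{for every }(f,g)\in\cH_{\rm s}\text{ with }E(f,g)\leq E_*.
\end{equation}
\end{enumerate}
In particular, a local strict Lyapunov function exists if and only if (i) holds.
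\end{theorem}

Property (iii) asks for no sign of $V$ and no exponential rate, and it concerns only small states. Even with this freedom, general local functionals do no better than the two classical multipliers.

\begin{remark}
A solution of \eqref{eq:BVP} satisfies $|u'|<1$ (Section~\ref{sec:ode}). It is therefore the distance to the axis along the meridian, parametrized by arc length, of a surface of revolution joining two points of the axis. The principal curvatures are $-u''/\sqrt{1-u'^2}$ and $\sqrt{1-u'^2}/u$. Hence \eqref{eq:BVP} says that this surface is minimal where $a>0$ and umbilical where $a=0$. If $\omega$ is an interior interval, it consists of two pieces of spheres joined tangentially by a piece of a catenoid.
\end{remark}

To state the result for intervals, we define, for $\tau\in\R$ and $d_0,d_1>0$,
\begin{gather}
\phi(\tau):=\frac\pi2+\arctan\tau,\qquad \Phi(\tau):=(1+\tau^2)\phi(\tau),\\
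\Lambda(d_0,d_1):=\max\bigl\{b(\tau_0+\tau_1):\ b>0,\ \tau_0,\tau_1\in\R,\ b\Phi(\tau_0)=d_0,\ b\Phi(\tau_1)=d_1\bigr\}.\label{def:Lambda}
\end{gather}
We check in Section~\ref{sec:interval} that this maximum exists and is positive. Let $z_*=4.4934\ldots$ be the first positive root of $\tan z=z$, and let
\begin{equation}
\theta_*:=\frac{1}{1+\sqrt{1+z_*^2}}=0.17846\ldots
\end{equation}

\begin{theorem}[Critical length]\label{th:interval}
Assume \eqref{eq:a} and $\omega=(x_0,x_1)$, with $0\leq x_0<x_1\leq L$.
\begin{enumerate}
\item If $x_0=0$ or $x_1=L$, a local strict Lyapunov function exists.
\item If $0<x_0<x_1<L$, one exists if and only if $x_1-x_0>\Lambda(x_0,L-x_1)$.
\item The condition $x_1-x_0>\theta_*L$ is sufficient, whatever the position of the interval. If $x_0+x_1=L$, it is also necessary.
\end{enumerate}
\end{theorem}

For general sets, the constant $\theta_*$ is replaced by $1/2$.

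\begin{theorem}[Critical measure]\label{th:measure}
Assume \eqref{eq:a}. If $|\omega|\geq L/2$, a local strict Lyapunov function exists. For every $\theta<1/2$, there is a finite union of intervals, of measure larger than $\theta L$, such that none exists when $\omega$ is this set.
\end{theorem}

Our last result shows that the least possible nonlocal rank is always enough.

\begin{theorem}[Rank one]\label{th:rankone}
Assume \eqref{eq:a} and $|\omega|>0$. There exist $p,q\in W^{1,\infty}(0,L)$ and a continuous linear form $\ell$ on $\cH$ such that $E+\varepsilon(M+\ell^2)$ is a strict Lyapunov function for every small enough $\varepsilon>0$.
\end{theorem}

In contrast to \cite{Coron}, the set $\omega$ is not required to contain an interval.

\section{Proof of the criterion}
\label{sec:criterion}

It is clear that (ii) implies (iii). After two preliminary sections, we prove that (iii) implies (i) in Section~\ref{sec:obstruction}, and that (i) implies (ii) in Section~\ref{sec:duality}. We write $\chi:=\one_{(0,L)\setminus\omega}$. The letter $C$ denotes constants that may change from line to line.

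\subsection{Admissible multipliers}

Let $N$ be a continuous quadratic form on $\cH$ such that
\begin{equation}\label{eq:N}
\dot N\leq-\delta E+CD\ \text{ on }\cH_{\rm s},\quad\text{for some }\delta>0.
\end{equation}
Since $\dot E=-D$, the functional $E+\varepsilon N$ is then a strict Lyapunov function for every small enough $\varepsilon>0$. So our constructions aim at \eqref{eq:N}.

We say that $(p,k)\in W^{1,\infty}(0,L)\times L^\infty(0,L)$ is an \emph{admissible pair} if
\begin{gather}
Q(f):=\int_0^L\bigl(kf_x^2+p'ff_x\bigr)\,dx\geq0,\quad\forall f\in H^1_0(0,L),\label{A1}\\
k\geq 2p\quad\text{almost everywhere in }(0,L)\setminus\omega,\label{A2}\\
\int_0^Lk\,dx<\int_0^Lp\,dx.\label{A3}
\end{gather}

\begin{lemma}\label{lem:mult}
If $(p,k)$ satisfies \eqref{A2} and \eqref{A3}, there exist $\delta>0$ and $q\in W^{1,\infty}(0,L)$, with $q(0)=q(L)=0$, such that
\begin{equation}\label{eq:dotM}
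\dot M(f,g)\leq-Q(f)-\delta E(f,g)+CD(f,g),\quad\forall(f,g)\in\cH_{\rm s}.
\end{equation}
In particular, the existence of an admissible pair implies (ii).
\end{lemma}

\begin{proof}
Let $k_n:=k$ on $\{a\geq1/n\}$ and $k_n:=\max\{k,2p\}$ elsewhere. By \eqref{A2}, $k_n\to k$ in $L^1(0,L)$. By \eqref{A3}, we may fix $n$ such that $\delta:=L^{-1}\int_0^L(p-k_n)\,dx>0$. We set
\begin{equation}\label{def:q}
q(x):=2\int_0^x(k_n+\delta-p)\,ds,
\end{equation}
so that $q(0)=q(L)=0$. Integrations by parts give
\begin{align*}
\dot M&=-\int_0^L\Bigl[\Bigl(\frac{q'}2+p\Bigr)f_x^2+p'ff_x+\Bigl(\frac{q'}2-p\Bigr)g^2+ag(pf+qf_x)\Bigr]dx\\
&=-2\delta E-\int_0^L\Bigl[k_nf_x^2+p'ff_x+(k_n-2p)g^2+ag(pf+qf_x)\Bigr]dx.
\end{align*}
We have $k_n\geq k$ and $2p-k_n\leq n\|2p-k\|_{L^\infty}\,a$. By the Cauchy--Schwarz and Poincar\'e inequalities, the integral of the last term is at most $C\sqrt{DE}\leq\delta E+CD$ in absolute value. This gives \eqref{eq:dotM}.
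\end{proof}

\begin{remark}
The identity for $\dot M$ is classical; see \cite[Section 3.1]{Coron}, which also recounts its history. There, $p$ is supported in the damping interval. Here $p$ is free, and the multipliers of Section~\ref{sec:explicit} have $p>0$ on all of $[0,L]$.
\end{remark}

\subsection{The ordinary differential equation}
\label{sec:ode}

For a positive function $u$, let
\begin{equation}
w:=u^2,\qquad\lambda:=\frac{w'}{w},\qquad B:=w-\frac{w'^2}{4}=u^2(1-u'^2).
\end{equation}
The differential equation in \eqref{eq:BVP} is equivalent to
\begin{equation}\label{eq:w}
w''=2-4\chi\frac Bw,
\end{equation}
that is, $w''=2$ in $\omega$ and $w''=\lambda^2w-2$ outside $\omega$. It implies
\begin{equation}\label{eq:B}
B'=2\chi\lambda B.
\end{equation}
So $B$ is either identically zero or nowhere zero. If $B\geq0$, then $|u'|\leq1$ and $|w''|\leq2$. If $u$ solves \eqref{eq:BVP}, then $B>0$ at a maximum point of $u$, and therefore
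\begin{equation}\label{eq:apriori}
B>0\ \text{ and }\ |u'|<1\ \text{ in }(0,L),\qquad w\in W^{2,\infty}(0,L),\qquad w'(0)=w'(L)=0.
\end{equation}
On an interval where $\chi$ is constant, the solutions with $|u'|<1$ are
\begin{equation}\label{eq:arcs}
u=\sqrt{(x-c)^2+b^2}\ \text{ if }\chi=0,\qquad u=R\sin\frac{x-c}{R}\ \text{ if }\chi=1,
\end{equation}
with $b,R>0$ and $c\in\R$. Finally, the equation is invariant under a simultaneous dilation of $x$, $u$, and $\omega$.

\subsection{A solution of \eqref{eq:BVP} excludes every local functional}
\label{sec:obstruction}

We assume that $u$ solves \eqref{eq:BVP} and that (iii) holds, and we derive a contradiction. To this end, we build a sphere of states which are almost undamped and on which the mean value of $\dot V$ is almost zero.

\medskip\noindent\emph{Step 1: regularization.}
Let $\beta:=\frac\pi2\one_\omega\in L^1(\R)$. The equation satisfied by $u$ reads
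\begin{equation}\label{eq:beta}
uu''=-\cos(2\beta)(1-u'^2).
\end{equation}
We claim that, for small $\varepsilon>0$, equation \eqref{eq:beta} has a solution $(u_\varepsilon,\beta_\varepsilon)$ such that
\begin{gather}
u_\varepsilon\in C^\infty([0,L]),\quad u_\varepsilon(0)=u_\varepsilon(L)=0,\quad u_\varepsilon>0\text{ and }|u_\varepsilon'|<1\text{ in }(0,L),\\
\beta_\varepsilon\in C^\infty_c((0,L);[0,\pi/2]),\qquad\beta_\varepsilon\to\beta\text{ in }L^1(0,L)\text{ as }\varepsilon\to0.\label{eq:betaeps}
\end{gather}
Choose $l_-\in(0,\varepsilon)$ and $l_+\in(L-\varepsilon,L)$ with $u'(l_-)>0>u'(l_+)$. By \eqref{eq:apriori}, $u(l_\pm)<\varepsilon$. Take $\tilde\beta\in C_c^\infty((l_-,l_+);[0,\pi/2])$ with $\|\tilde\beta-\beta\|_{L^1(l_-,l_+)}\leq\varepsilon$. Let $\tilde u$ solve \eqref{eq:beta} for $\tilde\beta$, with the same Cauchy data as $u$ at $l_-$. If $\tilde\beta$ is close enough to $\beta$ in $L^1(l_-,l_+)$, Gronwall's lemma shows that $\tilde u$ exists on $[l_-,l_+]$ and is as close as we wish to $u$ in $C^1([l_-,l_+])$. We may thus assume that $\tilde u>0$ and $|\tilde u'|<1$ on this interval, that $\tilde u(l_+)<\varepsilon$, and that $\tilde u'(l_+)<0$.

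Outside $[l_-,l_+]$, where $\tilde\beta=0$, the solution $\tilde u$ continues as sine arcs \eqref{eq:arcs}. Since $s\leq\frac\pi2\sin s$ on $[0,\pi/2]$, these arcs reach zero at points $\tilde l_\pm$ with $|\tilde l_\pm-l_\pm|\leq\pi\varepsilon/2$. Let $T_\varepsilon$ be the increasing affine map from $[0,L]$ onto $[\tilde l_-,\tilde l_+]$. It tends to the identity as $\varepsilon\to0$. Translations and dilations act continuously on $L^1(\R)$, so $u_\varepsilon:=(\tilde u\circ T_\varepsilon)/T_\varepsilon'$ and $\beta_\varepsilon:=\tilde\beta\circ T_\varepsilon$ have the required properties.

\medskip\noindent\emph{Step 2: a three-dimensional space of states.}
Near each endpoint, $u_\varepsilon$ is a sine arc and $\sqrt{1-u_\varepsilon'^2}$ is a multiple of $u_\varepsilon$. Hence
\[
v:=\sqrt{1-u_\varepsilon'^2}\,\cos\beta_\varepsilon,\qquad
\vartheta(x):=\int_0^x\frac{\sqrt{1-u_\varepsilon'^2}}{u_\varepsilon}\,\sin\beta_\varepsilon\,ds
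\]
are smooth on $[0,L]$, and $v(0)=v(L)=0$. Define two maps from $[0,L]$ into $\R^3$ by
\[
\mathbf f:=(u_\varepsilon\cos\vartheta,\ u_\varepsilon\sin\vartheta,\ 0),\qquad\mathbf g:=(0,0,v).
\]
Using \eqref{eq:beta} for the second identity, we get
\begin{equation}\label{eq:ids}
|\mathbf f'|^2+|\mathbf g|^2=u_\varepsilon'^2+u_\varepsilon^2\vartheta'^2+v^2=1,\qquad
\mathbf f\cdot\mathbf f''+|\mathbf g|^2=u_\varepsilon u_\varepsilon''-u_\varepsilon^2\vartheta'^2+v^2=0.
\end{equation}
Let $Z(x)$ be the matrix with rows $\mathbf f,\mathbf f',\mathbf g$, and let $A(x)$ be the matrix with rows $\mathbf g,\mathbf g',\mathbf f''$. Then
\[
ZA^{\mathsf T}=\begin{pmatrix}0&0&\mathbf f\cdot\mathbf f''\\0&0&\mathbf f'\cdot\mathbf f''\\ |\mathbf g|^2&\mathbf g\cdot\mathbf g'&0\end{pmatrix}.
\]
This matrix is skew-symmetric, by the second identity in \eqref{eq:ids} and the derivative of the first one.

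\medskip\noindent\emph{Step 3: averaging.}
Let $r:=\sqrt{2E_*/L}$, and let $\langle\cdot\rangle$ denote the mean value over the sphere $\{\xi\in\R^3:|\xi|=r\}$. If $G\in C^2(\R^3)$, the vector field $\xi\mapsto A^{\mathsf T}\nabla G(Z\xi)$ has divergence $\operatorname{tr}\bigl(\nabla^2G(Z\xi)ZA^{\mathsf T}\bigr)=0$. Its flux through the sphere vanishes, which means that
\begin{equation}\label{eq:flux}
\bigl\langle\nabla G(Z(x)\xi)\cdot A(x)\xi\bigr\rangle=0,\quad\forall x\in[0,L].
\end{equation}
By mollification, \eqref{eq:flux} holds for every $G\in C^1(\R^3)$.

Consider the states $U_\xi:=(\mathbf f\cdot\xi,\mathbf g\cdot\xi)\in\cH_{\rm s}$. By \eqref{eq:dotV}, Fubini's theorem, and \eqref{eq:flux} with $G=F(x,\cdot)$,
\[
\bigl\langle\dot V(U_\xi)\bigr\rangle=-\int_0^La(x)v(x)\bigl\langle\xi_3\,\partial_{z_3}F(x,Z(x)\xi)\bigr\rangle\,dx.
\]
Since $|Z(x)\xi|\leq r\sqrt{1+L^2}$, it follows from \eqref{eq:betaeps} that
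\begin{equation}\label{eq:small}
\bigl|\bigl\langle\dot V(U_\xi)\bigr\rangle\bigr|\leq C\int_\omega\cos\beta_\varepsilon\,dx\longrightarrow0\quad\text{as }\varepsilon\to0,
\end{equation}
with $C$ independent of $\varepsilon$. On the other hand, \eqref{eq:ids} gives $E(U_\xi)\leq E_*$ and $\langle E(U_\xi)\rangle=E_*/3$. So $E(U_\xi)\geq E_*/6$ on at least one sixth of the sphere, and \eqref{eq:weak} yields
\[
\bigl\langle\dot V(U_\xi)\bigr\rangle\leq-\frac16\,\alpha(E_*/6)<0.
\]
This contradicts \eqref{eq:small}. Hence (iii) implies (i).

\subsection{Existence of admissible multipliers}
\label{sec:duality}

In view of Lemma~\ref{lem:mult}, the following proposition completes the proof of Theorem~\ref{th:main}.

\begin{proposition}\label{prop:dual}
If there is no admissible pair, then \eqref{eq:BVP} has a solution.
\end{proposition}

\begin{proof}
\emph{Step 1: separation.}
We work in $X:=L^1(0,L)\times L^1(0,L)\times\R$. Let $\mathcal C$ be the set of $(e,m,0)\in X$ such that $\rho(x):=2\int_0^xm\,ds$ satisfies
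\begin{equation}\label{eq:psd}
\rho(L)=0,\qquad\begin{pmatrix}\rho&m\\m&e\end{pmatrix}\text{ is positive semidefinite almost everywhere}.
\end{equation}
This is a closed convex cone. It contains $(f_x^2,ff_x,0)$ for every $f\in H^1_0(0,L)$. Let
\[
\mathcal K:=\bigl\{(e,m_e,m_e(L)):\ \one_\omega\leq e\leq1\bigr\},\qquad m_e(x):=\int_0^x(2e-1)\,ds.
\]
The set $\mathcal K$ is convex and weakly compact, being a continuous affine image of a bounded closed convex subset of $L^2(0,L)$.

Suppose that $\mathcal C\cap\mathcal K=\emptyset$. By the Hahn--Banach theorem, some continuous linear form on $X$ is nonnegative on $\mathcal C$ and negative on $\mathcal K$. It can be written as
\[
(e,m,s)\longmapsto\int_0^L(ke+p'm)\,dx-p(L)s,
\]
with $k\in L^\infty(0,L)$ and $p\in W^{1,\infty}(0,L)$. Its sign on $\mathcal C$ gives \eqref{A1}. After an integration by parts, its sign on $\mathcal K$ gives
\[
\int_0^L\bigl((k-2p)e+p\bigr)\,dx<0\quad\text{whenever }\one_\omega\leq e\leq1.
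\]
Take $e=0$ on $\{k<2p\}\setminus\omega$ and $e=1$ elsewhere, and set $\tilde k:=2p+(k-2p)e$. Then $\tilde k\geq k$, $\tilde k\geq2p$ outside $\omega$, and $\int_0^L(\tilde k-p)\,dx<0$. Thus $(p,\tilde k)$ is admissible, contrary to our assumption.

So $\mathcal C$ meets $\mathcal K$. This provides $e$ and $\rho\in W^{2,\infty}(0,L)$ satisfying \eqref{eq:psd} with $m=\rho'/2$, and
\begin{equation}\label{eq:rho}
\rho''=4e-2,\qquad\one_\omega\leq e\leq1,\qquad\rho(0)=\rho'(0)=0.
\end{equation}
In particular, $0\leq\rho(x)\leq x^2$.

\medskip\noindent\emph{Step 2: a Riccati inequality.}
Let $w$ be a solution of \eqref{eq:w} on $[0,L]$ such that $\eta:=w-\rho>0$ on $[0,L]$, and let $\zeta:=-\eta'/\eta$. We claim that
\begin{equation}\label{eq:riccati}
\zeta'\geq(\zeta+\chi\lambda)^2\quad\text{almost everywhere}.
\end{equation}
We have $\zeta'=\zeta^2-\eta''/\eta$. In $\omega$, $\eta''=0$ and the claim follows. Outside $\omega$, $-\eta''=4e-\lambda^2w$. Testing the matrix in \eqref{eq:psd} on the vector $(\lambda,-2)$ gives $4e\geq2\lambda\rho'-\lambda^2\rho$. Since $\rho=w-\eta$ and $\rho'=\lambda w+\zeta\eta$, we get $-\eta''\geq(2\lambda\zeta+\lambda^2)\eta$. This proves \eqref{eq:riccati}. In particular, $\log\eta$ is concave.

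\medskip\noindent\emph{Step 3: shooting.}
Fix $\varepsilon\in(0,L)$. For $s\in[-1,1]$, let $w^s$ be the maximal positive solution of \eqref{eq:w} with $w^s(0)=\varepsilon^2$ and $(w^s)'(0)=2\varepsilon s$. It has $B\geq0$, so it can cease to exist only by tending to zero. Let $I$ be the set of $s\in[-1,1]$ such that $w^s$ exists on $[0,L]$ and $w^s-\rho>\varepsilon^2/2$ on $[0,L]$. This set is open in $[-1,1]$. Since $w^{\pm1}=(\varepsilon\pm x)^2$, it contains $1$ but not $-1$. Hence there exists $s\in\overline I\setminus I$. We call $w_\varepsilon$ the corresponding solution.

By continuous dependence, $w_\varepsilon\geq\rho+\varepsilon^2/2$ on its interval of existence, which is therefore $[0,L]$. Since $s\notin I$, the minimum of $w_\varepsilon-\rho$ equals $\varepsilon^2/2$. By Step~2, this minimum is attained at an endpoint. Consequently,
\begin{equation}
w_\varepsilon(0)=\varepsilon^2,\qquad w_\varepsilon(L)=\varepsilon^2/2.
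\end{equation}

\medskip\noindent\emph{Step 4: passage to the limit.}
We have $|w_\varepsilon''|\leq2$. Along a sequence $\varepsilon\to0$, $w_\varepsilon\to w$ in $C^1([0,L])$ and $w_\varepsilon''\to w''$ weakly-$*$ in $L^\infty(0,L)$. The limit satisfies $w\geq0$, $w(0)=w(L)=0$, and $w''=2$ almost everywhere in $\omega$. It solves \eqref{eq:w} on $\{w>0\}$. It only remains to prove that $w>0$ in $(0,L)$, for then $\sqrt w$ solves \eqref{eq:BVP}.

Suppose first that $w=0$ on a nonempty open interval $J$. Then $|J\cap\omega|=0$. On $J$, the $1$-Lipschitz functions $u_\varepsilon:=\sqrt{w_\varepsilon}$ are therefore concave. They tend uniformly to zero, so $u_\varepsilon'\to0$ pointwise in $J$. Hence $w_\varepsilon''=4u_\varepsilon'^2-2\to-2$ boundedly in $J$, which contradicts $w''=0$.

Suppose now that $w(x_*)=0$ for some $x_*\in(0,L)$. Let $z_-$ and $z_+$ be maximum points of $w$ on $[0,x_*]$ and $[x_*,L]$, respectively. By the previous paragraph, $w(z_\pm)>0$, and so $0<z_-<x_*<z_+<L$ and $w'(z_+)=0$. Let $\lambda_\varepsilon$, $B_\varepsilon$, and $\zeta_\varepsilon$ be the functions associated with $w_\varepsilon$. There exist $h>0$ and $C_1>0$ such that, for all small $\varepsilon$, $|\lambda_\varepsilon|\leq C_1$ on $[z_--h,z_-]\cup[z_+,z_++h]$.

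If $\zeta_\varepsilon(z_+)>C_1$, then \eqref{eq:riccati} gives $\zeta_\varepsilon'\geq(\zeta_\varepsilon-C_1)^2$ on $[z_+,z_++h]$. As $\zeta_\varepsilon$ is finite there, $\zeta_\varepsilon(z_+)\leq C_2:=C_1+1/h$. In the same way, $\zeta_\varepsilon(z_-)\geq-C_2$. Using \eqref{eq:riccati} again, we obtain
\[
|\zeta_\varepsilon|\leq C_2\ \text{ on }[z_-,z_+],\qquad\int_{z_-}^{z_+}(\zeta_\varepsilon+\chi\lambda_\varepsilon)^2\,dx\leq2C_2.
\]
Thus $\chi\lambda_\varepsilon$ is bounded in $L^1(z_-,z_+)$, and \eqref{eq:B} yields
\[
B_\varepsilon(z_+)\leq CB_\varepsilon(x_*)\leq Cw_\varepsilon(x_*)\longrightarrow0.
\]
This is impossible, because $B_\varepsilon(z_+)\to w(z_+)>0$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Step~1 follows the pattern of the theorems of alternatives for linear matrix inequalities; see \cite{BV}. Step~3 is a variant of the classical method of lower and upper solutions.
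\item The proof shows that (i), (ii), and (iii) are also equivalent to the existence of an admissible pair. These properties are therefore preserved when $\omega$ is enlarged. For instance, no $a$ supported in the centered interval of length $\theta_*L$ admits a local strict Lyapunov function.
\end{enumerate}
\end{remark}

\section{Critical sizes of the damping set}
\label{sec:sizes}

\subsection{Measurable sets}

Let us prove Theorem~\ref{th:measure}. Assume that $u$ solves \eqref{eq:BVP}. Integrating \eqref{eq:w} over $(0,L)$ and using \eqref{eq:apriori}, we get
\begin{equation}
|\omega|=\frac L2-\int_0^L\chi u'^2\,dx.
\end{equation}
The integral is positive: otherwise $B$ would be a positive constant by \eqref{eq:B}, whereas $B\leq u^2$ and $u(0)=0$. Hence $|\omega|<L/2$. By Theorem~\ref{th:main}, this proves the first assertion.

For the second one, let $n\geq1$ and $s\in(0,\pi/2)$. We glue arcs \eqref{eq:arcs} with $R=1$ and $b=\cos^2s$. The arc $u=\sin x$, on an interval of length $\pi/2+s$, ends at $(u,u')=(\cos s,-\sin s)$. From there, an arc with $\chi=0$, on an interval of length $\sin2s$, leads to $(\cos s,\sin s)$. A sine arc on an interval of length $2s$ leads back to $(\cos s,-\sin s)$. We repeat this, and after the $n$th arc with $\chi=0$ we reach $u=0$ by a sine arc on an interval of length $\pi/2+s$. After a dilation, we have a solution of \eqref{eq:BVP} for a union $\omega$ of $n$ intervals with
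\[
\frac{|\omega|}{L}=\frac{n\sin2s}{\pi+2ns+n\sin2s}.
\]
For $s=n^{-1/2}$, this ratio tends to $1/2$ as $n\to+\infty$. Theorem~\ref{th:measure} is proved.

The next lemma contains the first assertion of Theorem~\ref{th:interval}.

\begin{lemma}\label{lem:density}
If $|(0,x)\setminus\omega|=o(x)$ or $|(L-x,L)\setminus\omega|=o(x)$ as $x\to0^+$, then \eqref{eq:BVP} has no solution.
\end{lemma}

\begin{proof}
By symmetry, we treat only the first case. Let $u$ be a solution. From $2-4\chi\leq w''\leq2$ and $w(0)=w'(0)=0$, we get $w(x)\leq x^2$ and $w(x)\sim x^2$ as $x\to0^+$. Thus $|\lambda(x)|\leq2/u(x)\leq4/x$ for small $x$. By \eqref{eq:B},
\[
\Bigl|\log\frac{B(2x)}{B(x)}\Bigr|\leq\frac8x\,|(0,2x)\setminus\omega|\longrightarrow0.
\]
So, for a fixed small $x$, $B(2^{-j}x)\geq2^{-j}B(x)>0$ for every $j\geq0$. This contradicts $B(2^{-j}x)\leq4^{-j}x^2$.
\end{proof}

\subsection{Interior intervals}
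\label{sec:interval}

We finish the proof of Theorem~\ref{th:interval}. Let $\omega=(x_0,x_1)$, with $d_0:=x_0>0$ and $d_1:=L-x_1>0$. By \eqref{eq:apriori} and \eqref{eq:arcs}, a solution of \eqref{eq:BVP} is given on $(0,x_0)$, $(x_0,x_1)$, and $(x_1,L)$ by
\[
R_0\sin\frac{x}{R_0},\qquad\sqrt{(x-c)^2+b^2},\qquad R_1\sin\frac{L-x}{R_1},
\]
respectively, with $d_i/R_i\in(0,\pi)$. Put $\tau_0:=(c-x_0)/b$ and $\tau_1:=(x_1-c)/b$. Note that $\cot\phi(\tau)=-\tau$ and $\sin^2\phi(\tau)=1/(1+\tau^2)$. The continuity of $u$ and $u'$ at $x_i$ thus means that $d_i/R_i=\phi(\tau_i)$ and $R_i=b(1+\tau_i^2)$. Hence \eqref{eq:BVP} has a solution if and only if there exist $b>0$, $\tau_0$, and $\tau_1$ such that
\begin{equation}\label{eq:match}
b\Phi(\tau_0)=d_0,\qquad b\Phi(\tau_1)=d_1,\qquad b(\tau_0+\tau_1)=x_1-x_0.
\end{equation}

The function $\Phi$ is positive and tends to $+\infty$ at $\pm\infty$. It is strictly convex, since
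\begin{equation}\label{eq:Phiprime}
\Phi'=1+2\tau\phi,\qquad\Phi''=2\phi-\sin2\phi>0.
\end{equation}
The first two equations in \eqref{eq:match} can therefore be solved exactly for $0<b\leq b_*:=\min\{d_0,d_1\}/\min\Phi$. Let $\tau_i(b)$ be their largest roots, and let $\Gamma(b):=b(\tau_0(b)+\tau_1(b))$. The function $\Gamma$ is continuous on $(0,b_*]$. Since $\Phi(\tau)\sim\pi\tau^2$ at $+\infty$, it is positive near $0$ and tends to $0$ at $0$. On $(0,b_*)$, we have $\Phi'(\tau_i(b))>0$ and
\begin{equation}\label{eq:Gamma}
\Gamma'(b)=-S(\tau_0(b))-S(\tau_1(b)),\qquad\text{where }S(\tau):=\frac{\Phi(\tau)}{\Phi'(\tau)}-\tau.
\end{equation}
Thus $\Gamma'(b)\to-\infty$ as $b\to b_*$. It follows that $\Gamma$ attains its maximum in $(0,b_*)$, that this maximum is $\Lambda(d_0,d_1)>0$, and that $\Gamma$ takes every value in $(0,\Lambda(d_0,d_1)]$. So \eqref{eq:match} can be solved if and only if $x_1-x_0\leq\Lambda(d_0,d_1)$. This is the second assertion of Theorem~\ref{th:interval}.

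Finally, with $z=2\phi(\tau)\in(0,2\pi)$,
\[
\frac{\tau}{\Phi(\tau)}=-\frac{\sin z}{z}\leq-\frac{\sin z_*}{z_*}=\frac1{\sqrt{1+z_*^2}}.
\]
Hence $\Lambda(d_0,d_1)\leq(d_0+d_1)/\sqrt{1+z_*^2}$. If $d_0=d_1$, equality holds, as one sees by taking $\phi(\tau_0)=\phi(\tau_1)=z_*/2$. Since $d_0+d_1=L-(x_1-x_0)$, the third assertion follows.

\subsection{Explicit multipliers}
\label{sec:explicit}

Proposition~\ref{prop:dual} is not constructive. We now give an admissible pair in closed form for every interior interval with $x_1-x_0>\Lambda(d_0,d_1)$. The multiplier $q$ is then given by \eqref{def:q}.

Let $\tau_0$ and $\tau_1$ be the values of $\tau_0(\cdot)$ and $\tau_1(\cdot)$ at a maximum point of $\Gamma$, and let $S_i:=S(\tau_i)$. By \eqref{eq:Gamma}, $S_0+S_1=0$. We set
\[
b:=\frac{x_1-x_0}{\tau_0+\tau_1},\quad R_i:=b(1+\tau_i^2),\quad J_0:=(x_0-b\Phi(\tau_0),x_0],\quad J_1:=[x_1,x_1+b\Phi(\tau_1)).
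\]
The assumption $x_1-x_0>\Lambda(d_0,d_1)$ means that $b\Phi(\tau_i)>d_i$. So $J_0$ and $J_1$ extend beyond $0$ and $L$. The function
\[
P(s):=\frac{\sin s-s\cos s}{\sin^3s}
\]
is smooth and positive on $[0,\pi)$. We define
\begin{equation}\label{def:p}
p(x):=\frac{1}{\Phi'(\tau_i)}\,P\Bigl(\phi(\tau_i)-\frac{|x-x_i|}{R_i}\Bigr)\text{ on }J_i,\qquad p\text{ affine on }[x_0,x_1],\qquad k:=2\chi p\text{ on }(0,L).
\end{equation}
Condition \eqref{A2} is obvious. To check the other two, let $G:=P'+4P\cot s$. Direct differentiation gives
\[
G=\frac{\cot s+s(1-\cot^2s)}{\sin^2s},\qquad G'=-4P\cot^2s,\qquad\int_0^sP=\frac{s-\sin s\cos s}{2\sin^2s}.
\]
Evaluating at $s=\phi(\tau_i)$ and using \eqref{eq:Phiprime}, we find
\begin{equation}\label{eq:values}
p(x_i)=1-\tau_iS_i,\qquad\frac{G(\phi(\tau_i))}{R_i\Phi'(\tau_i)}=\frac{S_i}{b},\qquad\int_{J_i}p\,dx=\frac b2\bigl(2\tau_i+(1-\tau_i^2)S_i\bigr).
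\end{equation}

Let $f\in H^1_0(0,L)$, extended by zero. On $J_i$, we use the variable $s=\phi(\tau_i)-|x-x_i|/R_i$ and the identity
\[
2Pf_s^2+P'ff_s=2P(f_s-f\cot s)^2+\frac12(Gf^2)_s.
\]
Since $f$ vanishes near $s=0$, it gives
\[
\int_{J_i}(2pf_x^2+p'ff_x)\,dx\geq\frac{S_i}{2b}f(x_i)^2.
\]
On $(x_0,x_1)$, \eqref{eq:values} gives $p'=S_0/b=-S_1/b$, so that
\[
\int_{x_0}^{x_1}p'ff_x\,dx=-\frac{S_0}{2b}f(x_0)^2-\frac{S_1}{2b}f(x_1)^2.
\]
Adding the three integrals, we obtain \eqref{A1}. From \eqref{eq:values} and $S_1=-S_0$, we also get
\[
\int_{J_0\cup J_1}p\,dx=\frac b2(\tau_0+\tau_1)\bigl(2+(\tau_1-\tau_0)S_0\bigr)=\int_{x_0}^{x_1}p\,dx.
\]
Therefore $\int_0^L(p-k)\,dx=\int_{(J_0\cup J_1)\setminus(0,L)}p\,dx>0$, which is \eqref{A3}.

\section{A nonlocal term of rank one}
\label{sec:rankone}

We prove Theorem~\ref{th:rankone}. Let $c\in(0,L)$ be a Lebesgue density point of $\omega$.

We first choose the local terms. By Lemma~\ref{lem:density} and Proposition~\ref{prop:dual}, there is an admissible pair on each of the intervals $(0,c)$ and $(c,L)$. We may assume that $p(c)=0$ for both. Indeed, on $(c,L)$ for example, replace $(p,k)$ by
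\[
\Bigl(p-p(c)\Bigl(1-\frac{x-c}{\kappa}\Bigr)_+,\ \ k+2|p(c)|\one_{(c,c+\kappa)}\Bigr).
\]
This preserves \eqref{A2}. It preserves \eqref{A1}, because $f(c+\kappa)^2\leq\kappa\int_c^{c+\kappa}f_x^2\,dx$ when $f(c)=0$. It preserves \eqref{A3} if $\kappa>0$ is small enough.

Gluing the two pairs, we get $(p,k)\in W^{1,\infty}(0,L)\times L^\infty(0,L)$ which satisfies \eqref{A2} and \eqref{A3}, and such that $Q(f)\geq0$ whenever $f(c)=0$. Let $q$ and $\delta$ be given by Lemma~\ref{lem:mult}. Fix $f_0\in H^1_0(0,L)$ with $f_0(c)=1$. Expanding the inequality $Q(f-f(c)f_0)\geq0$, we obtain
\begin{equation}\label{eq:Qc}
-Q(f)\leq C|f(c)|\,\|f_x\|_{L^2},\quad\forall f\in H^1_0(0,L).
\end{equation}
For small $h>0$, let
\[
\psi:=\frac{a\,\one_{(c-h,c+h)}}{\int_{c-h}^{c+h}a\,dx},\qquad\mu(f):=\int_0^L\psi f\,dx.
\]
Then $|f(c)|\leq|\mu(f)|+\sqrt h\,\|f_x\|_{L^2}$. By \eqref{eq:dotM}, \eqref{eq:Qc}, and Young's inequality, we can fix $h$ and $K>0$ such that
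\begin{equation}\label{eq:Mmu}
\dot M\leq-\frac\delta2E+K\mu^2+CD.
\end{equation}

Only the scalar $\mu$ remains to be controlled. Let $\varphi\in H^2(0,L)\cap H^1_0(0,L)$ solve $-\varphi''=\psi$. For $\nu>0$, define
\begin{equation}
\ell(f,g):=\sqrt{\frac K\nu}\int_0^L(\psi f+\nu\varphi g)\,dx.
\end{equation}
Let $r_1:=\nu\int_0^L\varphi g\,dx$ and $r_2:=\int_0^L(\nu^{-1}\psi-a\varphi)g\,dx$. Since $\int_0^L\varphi f_{xx}\,dx=-\mu(f)$, we have
\begin{equation}\label{eq:ell}
2\ell\dot\ell=2K(\mu+r_1)(r_2-\mu)\leq K(-\mu^2+3r_1^2+3r_2^2).
\end{equation}
Here $r_1^2\leq2\nu^2\|\varphi\|_{L^2}^2E$. We fix $\nu$ such that $6K\nu^2\|\varphi\|^2_{L^2}\leq\delta/4$. Then $|\nu^{-1}\psi-a\varphi|\leq Ca$, and so $r_2^2\leq CD$. Adding \eqref{eq:Mmu} and \eqref{eq:ell}, we see that $N:=M+\ell^2$ satisfies
\[
\dot N\leq-\frac\delta4E+CD.
\]
This is \eqref{eq:N}, and Theorem~\ref{th:rankone} is proved.

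\begin{remark}
The cross term in $\ell^2$ is a rank-one version of the elliptic multiplier of \cite{CR,Martinez}. The elliptic equation is solved once, for the fixed right-hand side $\psi$, whereas in \cite{Coron} its right-hand side depends on the state.
\end{remark}

\section{Conclusion and perspectives}
\label{sec:conclusion}

For the damped string in its energy space, the need for a nonlocal term is decided by the boundary value problem \eqref{eq:BVP}. Local terms suffice if the damping interval touches the boundary or is longer than the critical length $\Lambda$. For the other intervals, no local functional is a strict Lyapunov function, although the equation is exponentially stable, and one term of rank one fills the gap.

We leave the following questions open.
\begin{enumerate}
\item Decay rates: above the critical length, what is the best rate $\gamma$ that a local strict Lyapunov function can certify, and how does it behave at the threshold?
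\item Several intervals: what is the critical measure among unions of $n$ intervals? By Theorems~\ref{th:interval} and~\ref{th:measure}, it equals $\theta_*L$ for $n=1$ and tends to $L/2$ as $n\to+\infty$.
\item Other models: what replaces \eqref{eq:BVP} for a string with variable coefficients, or for the dynamic boundary conditions of \cite{CNR}?
\end{enumerate}

\end{document}
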